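# An Õ(n^{3/7})-approximation for the Directed Steiner Tree problem in randomized near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Directed Steiner Tree problem (DST), a root must be connected to $k$ terminals at minimum cost in a weighted digraph with $n$ nodes and $m$ arcs. Watel and Weisser obtained the ratio $4\sqrt{2k}$ in time $O(n^3k^2)$. We lower both the exponent of the ratio and the running time, with two randomized algorithms whose ratios hold with high probability. The first runs in time $\tilde O(m)$ and has ratio $\tilde O(\min\{(nk^2)^{1/7},k^{1/2-\kappa/32}\})$, where $k=n^\kappa$. This is always $\tilde O(n^{3/7})$, and it is polynomially smaller than $\sqrt k$ whenever $k=n^{\Omega(1)}$. The second runs in time $O(mn^\varepsilon)$, for any fixed $\varepsilon\in(0,1]$. Its ratio is $O(k^\alpha)$ for any fixed $\alpha>\frac12-\frac{\varepsilon}{4+6\varepsilon}$, whatever the number of terminals.

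**Keywords:** Directed Steiner Tree, Approximation algorithm, Near-linear time, Random sampling

## 1 Introduction

We study how well the following problem can be approximated in little more time than it takes to read the input.

*Problem 1 (DST).* The input is a digraph $G=(V,A)$ with $n$ nodes, $m$ arcs and nonnegative arc weights $\omega$, a root $r$, and a set $X$ of $k$ terminals. The goal is a cheapest directed tree that is rooted at $r$ and contains $X$. We write $\omega^*$ for its cost.

DST models multicast routing in asymmetric networks, where running time matters. One run of Dijkstra's algorithm gives a $k$-approximation, the union of shortest paths from $r$ to the terminals.

Much better ratios are known at a much higher price. Building on the height reduction of Zelikovsky [1, 2], Charikar *et al.* [3] reach the ratio $O(k^{1/l})$ in time $O(n^lk^{2l})$ for each fixed integer $l\ge2$. Hsieh, Wu and Tsai [4] reduce the time to $O(n^lk^l+n^2k+nm)$; see also [5]. Recently, Hajiaghayi and Yun [6] obtained the ratio $O(l^3k^{1/l})$ in time $n^{l+O(1)}$, and Belgi and Nutov [7] improved that ratio to $O(l^2k^{1/l})$. Polynomial ratios appear to be unavoidable in polynomial time: a deterministic polynomial algorithm with an effective $n^{o(1)}$ ratio would imply FPT = W[1] [6]. So the question is which exponent a given running time allows.

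Watel and Weisser [8] considered the fast end of this trade-off. Their algorithm $\text{Greedy}_{\text{FLAC}}$ is a $k$-approximation that runs in time $O(nmk^2)$. Applied to the metric closure, it becomes the $4\sqrt{2k}$-approximation $\text{Greedy}_{\text{FLAC}}^{\triangleright}$, with time $O(n^3k^2)$. The journal version [9] lowers this time to $O(nm+n^2k\log n+n^2k^3)$.

**Our results.** We go below the square root with algorithms that run in near-linear time or slightly more. Table 1 gives the bounds, where $\kappa=\log k/\log n$ and $\tilde O$ hides a power of $\log n$. Our algorithms are randomized. They always return a feasible tree within the stated time, and the ratio holds with probability at least $1-1/n$.

| Algorithm | Approximation ratio | Time complexity |
|---|---|---|
| Shortest paths | $k$ | $O(m+n\log n)$ |
| Watel and Weisser [8] | $4\sqrt{2k}$ | $O(n^3k^2)$ |
| Watel and Weisser [9] | $O(\sqrt k)$ | $O(nm+n^2k\log n+n^2k^3)$ |
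| Recursive greedy, $l=3$ [3, 4] | $O(k^{1/3})$ | $O(n^3k^3)$ |
| **Theorem 2** | $\tilde O(\min\{(nk^2)^{1/7},k^{1/2-\kappa/32}\})$ | $\tilde O(m)$ |
| **Theorem 3** | $O(k^\alpha)$ | $O(mn^\varepsilon)$ |

Table 1: Earlier bounds and ours. In the last row, $\varepsilon\in(0,1]$ and $\alpha>\frac12-\frac{\varepsilon}{4+6\varepsilon}$ are constants.

The algorithm of Theorem 2 uses polylogarithmically many runs of Dijkstra's algorithm. Its ratio is always $\tilde O(n^{3/7})$, and it is polynomially below $\sqrt k$ when $k=n^{\Omega(1)}$. For very small $k$, its logarithmic factors outweigh the gain. Theorem 3 has no such factors: for every fixed $\varepsilon$ it gives an exponent below $1/2$ on all instances. To our knowledge, no ratio $O(k^{1/2-\delta})$ or $O(n^{1/2-\delta})$ with constant $\delta>0$ was known in subquadratic time, even for sparse graphs. We do not improve the ratio that arbitrary polynomial time allows.

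Several ingredients are borrowed. The trees we look for have height three in the metric closure, and Lemma 2 is a form of height reduction [1, 2]. We alternate between using random candidates and discarding useless ones, which is the sample-and-prune scheme of Kumar *et al.* [10]. We probe implicit balls by searching backwards from a random sample, as Cohen does [11]. Our pruning test is close to the estimation of matching size by vertex sampling [12, 13], and its use of several independent samples resembles locality-sensitive hashing [14]. The main new step is Lemma 5. It shows that buying paths through random candidates leaves most other candidates with a structure that such a test can reject.

Section 2 describes the main algorithm and proves its ratio. Section 3 implements it in near-linear time. Section 4 spends more time to obtain a ratio that depends only on $k$.

## 2 The algorithm

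We assume that $2\le k\le n$, that $\omega^*>0$, and that every node is reachable from $r$, so $m\ge n-1$. We write $d(u,v)$ for the distance from $u$ to $v$. Arithmetic operations and random draws take unit time. Logarithms are binary, and
$$\lambda=\lceil c\log n\rceil$$
for a sufficiently large absolute constant $c\ge4$. A *sample at rate $p$* of a set keeps each element independently with probability $p$.

### 2.1 Tokens and phases

As in the greedy algorithms of [3, 8], we connect a part of the terminals and repeat. To keep the parameters unchanged as terminals disappear, we represent the remaining terminals by about $q$ *tokens*, for an integer $q\ge k$.

**Definition 1.** A *phase* receives a guess $L$ of $\omega^*$ and a set $Z$ of at most $q$ tokens, each placed on a terminal. It buys arcs, and it may remove a token from $Z$ once the bought arcs connect $r$ to the terminal of that token. It *succeeds* if fewer than $q/4$ tokens remain.

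**Algorithm 1** $\text{Cover}_{\mathcal A}$, built from a phase algorithm $\mathcal A$

1. Let $d_0=\max_{x\in X}d(r,x)$.
2. For each $L=2^id_0$ with $0\le i\le\lceil\log k\rceil$, start with no bought arcs and do the following.
   - Repeat $\lfloor\log k\rfloor+1$ times: if $k'>0$ terminals are unconnected, put $\lfloor q/k'\rfloor$ new tokens on each, and run $\mathcal A$ on these tokens.
   - Connect any remaining terminals by shortest paths, and extract a tree from the bought arcs.
3. Return the cheapest of these trees.

**Lemma 1.** *Suppose that, whenever $L\ge\omega^*$, the phase $\mathcal A$ pays at most $\Gamma L$ and succeeds with probability at least $1-n^{-2}$. Then $\text{Cover}_{\mathcal A}$ has ratio $O(\Gamma\log k)$ with probability at least $1-1/n$.*

*Proof.* Since $d_0\le\omega^*\le kd_0$, some guess satisfies $\omega^*\le L\le2\omega^*$. This guess has at most $n$ phases, so they all succeed with probability at least $1-1/n$. A phase starts with at least $q/2$ tokens, and a terminal that stays unconnected keeps all its tokens. A successful phase therefore at least halves the number of unconnected terminals. None is left after the last phase. □

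### 2.2 Rich nodes

Fix positive integers $\sigma$ and $B$ with $8B\sigma\le q$, and set
$$D_1=\frac{32B\sigma L}{q},\qquad D_2=\frac{64\sigma L}{q}.$$
Let $N(u)=\{w\in V:d(u,w)\le D_1\}$ and $N(U)=\bigcup_{u\in U}N(u)$. The *ball* $S(w)$ is the set of tokens whose terminal $x$ satisfies $d(w,x)\le D_2$.

**Definition 2.** A node $u$ is *rich* for a set $Z$ of tokens if $d(r,u)\le L$ and there are nodes $w_1,\dots,w_B\in N(u)$, not necessarily distinct, and pairwise disjoint sets $I_j\subseteq S(w_j)\cap Z$ of size $\sigma$. We call $I_1,\dots,I_B$ its *blocks*.

A node that is rich for $Z$ is also rich for every superset of $Z$.

**Lemma 2.** *If $L\ge\omega^*$ and $|Z|\ge q/4$, then some node is rich for $Z$.*

*Proof.* Sort $Z$ by a depth-first preorder of an optimal tree. The tokens below any arc of the tree form an interval of this order. For an interval $I$, let $T(I)$ be the union of the tree paths from the lowest common ancestor of $I$ to the tokens of $I$.

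If an arc $e$ lies in $T(I)$, then $I$ contains a token below $e$ and a token that is not below $e$. So $I$ crosses one of the two ends of the interval of $e$. In any family of disjoint intervals, at most two of the trees $T(I)$ can therefore contain $e$.

The order contains $\lfloor q/(8B\sigma)\rfloor\ge q/(16B\sigma)$ disjoint intervals of $2B\sigma$ tokens. Their trees cost at most $2L$ in total, so one of these intervals, $I$, has $\omega(T(I))\le D_1$. Let $u$ be the root of $T(I)$. It lies in the optimal tree, so $d(r,u)\le L$.

Split $I$ into $2B$ intervals of $\sigma$ tokens. Their trees lie inside $T(I)$ and cost at most $2D_1$ in total. At least $B$ of them cost at most $2D_1/B=D_2$. We take $B$ such intervals as blocks, and the roots of their trees as the nodes $w_j$. □

### 2.3 Separating rich nodes from typical nodes

This subsection is informal and ignores logarithmic factors. Take $q=k=n$, $\sigma=n^{3/7}$ and $B=n^{2/7}$, and allow a budget of $n^{3/7}L$.

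We keep a set $P$ of candidates that contains all rich nodes. We connect $n^{3/7}$ random candidates, the *hubs*, to the root. From the hubs we can afford to buy every ball that brings $n^{2/7}$ new tokens. Afterwards, a typical candidate $u$ has two properties.

- Only $n^{4/7}$ nodes of $N(u)$ are farther than $D_1$ from all hubs. Only these nodes can still hold a block.
- There is a *core* of $n^{4/7}$ tokens such that each ball $S(w)$ with $w\in N(u)$ has at most $n^{2/7}$ remaining tokens outside the core.

We have no time to compute the cores. Instead, we draw two samples of the tokens at a rate $p$ slightly below $n^{-4/7}$. We ask whether the ball of one of those $n^{4/7}$ nodes meets both samples.

For a typical candidate, the samples miss the core. The expected number of balls that meet both samples outside the core is $n^{4/7}(pn^{2/7})^2$, which is below 1. For a rich candidate, the expected number of blocks that meet both samples is $B(p\sigma)^2$, which logarithmic factors in $B$ and $\sigma$ make large.

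So we can discard half of $P$ and keep every rich node. After logarithmically many rounds $P$ is empty. Then no node is rich, and Lemma 2 shows that few tokens remain.

### 2.4 The phase SIFT

The general version uses $t$ samples in place of two, and it asks for $K$ separate positive answers in place of one.

**Definition 3.** Integers $t,K$ and reals $a,\rho$ are *admissible* if $2\le t\le4\log n$, if $K,a,\rho\ge1$, and if
$$\rho^2\le n,\qquad k\le\rho^2aK,\qquad n\,(Ka^t)^{t-1}\le\rho^{t+1}.\tag{1}$$

Fix admissible parameters and put $\gamma=Ka^t$. The first and third inequalities give $\gamma^{t-1}\le\rho^{t-1}$, so $K\le\gamma\le\rho$. We set
$$\sigma=\lceil\lambda\rho\rceil,\qquad B=\lceil8\lambda^2\gamma\rceil,\qquad q=\max\{k,8B\sigma\},\qquad\beta=\frac{\gamma}{2\lambda},$$
$$p=\frac1{a\rho},\qquad p_0=\min\Big\{1,\frac\lambda\beta\Big\},\qquad h=\Big\lceil4\Big(\rho+\frac{\lambda^2pq}{K}\Big)\Big\rceil.$$
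Finally, $Q=1$ if $K=1$, and $Q=2\lambda(3K)^t$ otherwise.

We have $8B\sigma\le144\lambda^3\rho^2$, and hence $q\le144\lambda^3\rho^2aK$. For large enough $c$, these bounds and the definitions give
$$q\le144\lambda^3n<2^\lambda,\qquad h=O(\lambda^5\rho),\qquad\beta<\sigma,\qquad t\le\lambda.\tag{2}$$

In the next three algorithms, $Z$ is the current set of tokens.

**Algorithm 2** SERVE$(U)$

1. Buy a shortest path from $r$ to each node of $U$. These nodes are *hubs*. Set $R\leftarrow N(U)$.
2. Repeat $\lambda$ times, stopping if $R$ is empty:
   - Draw $\lceil2p_0q\rceil$ independent uniform nodes of $R$, the *relays*. Buy a shortest path from $U$ to each.
   - For each token of $Z$ in the ball of a relay, buy a shortest path to it from the nearest relay, and remove it from $Z$.
   - Draw a sample $Y$ of $Z$ at rate $p_0$, and set $R\leftarrow\{w\in R:S(w)\cap Y\ne\emptyset\}$.

Two $t$-tuples of tokens are *apart* if they differ in each of their $t$ coordinates.

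**Algorithm 3** FILTER$(P,W)$

1. Draw independent samples $Y_1,\dots,Y_t$ of $Z$ at rate $p$. Set $F_u\leftarrow\emptyset$ for every $u\in P$.
2. Perform $Q$ independent *trials*:
   - For each $i$, independently draw a sample $Y_i'$ of $Y_i$ at rate $1/K$.
   - Call $w\in W$ *lucky* if $S(w)$ meets every $Y_i'$. For each lucky $w$, choose a *witness* in $\prod_{i=1}^t(S(w)\cap Y_i')$.
   - Each $u\in P$ chooses a lucky node of $N(u)$, if there is one. It adds the witness of that node to $F_u$ if the witness is apart from all members of $F_u$.
3. Return $\{u\in P:|F_u|\ge K\}$.

The choices of witnesses and of lucky nodes are arbitrary.

**Algorithm 4** SIFT

1. Set $P\leftarrow\{u\in V:d(r,u)\le L\}$.
2. Perform $\lambda$ *rounds*, stopping if $P$ is empty:
   - For $i=1,\dots,\lambda$: draw a list $U_i$ of $h$ independent uniform nodes of $P$, and call SERVE$(U_i)$.
   - Set $W\leftarrow V\setminus N(U_1)$ and $P\leftarrow\text{FILTER}(P,W)$.

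### 2.5 Approximation ratio of $\text{Cover}_{\text{SIFT}}$

We start with a standard symmetry argument.

**Lemma 3.** *Let $(E_v)_{v\in P}$ be subsets of a set of size $M$, and let $v_0,\dots,v_s$ be independent and uniform in $P$. Then $\mathbb E\,|E_{v_0}\setminus(E_{v_1}\cup\dots\cup E_{v_s})|\le M/(s+1)$.*

*Proof.* The $s+1$ sets $E_{v_i}\setminus\bigcup_{j\ne i}E_{v_j}$ are disjoint and have the same expected size. □

A call SERVE$(U)$ is *correct* if it ends with $|S(w)\cap Z|\le\beta$ for all $w\in N(U)$.

**Lemma 4.** *A call of SERVE is correct with probability at least $1-(\lambda+1)n2^{-\lambda}$.*

*Proof.* Consider one iteration and a uniform node $w\in R$. By Lemma 3, the expected size of $S(w)\cap Z$ after the removal is at most $q/(2p_0q)$. So $w$ stays in $R$ with probability at most $1/2$. Hence $R$ is nonempty at the end with probability at most $n2^{-\lambda}$.

A node with more than $\beta$ remaining tokens in its ball leaves $R$ in a given iteration with probability at most $(1-p_0)^\beta\le e^{-\lambda}$. If this never happens and $R$ ends empty, the call is correct. A union bound concludes. □

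We now construct the cores. The difficulty is that the tokens removed by SERVE depend on all its hubs at once, so we cannot directly compare a new candidate with a hub. We use an auxiliary greedy process, which exists only in the analysis and treats the hubs one by one.

**Lemma 5.** *Fix the state at the start of a round, and let $Z'$ be the set of tokens when this round calls FILTER. There are sets of tokens $(C_u)_{u\in P}$, determined before that call, with the following properties.*

1. *If $u$ is uniform in $P$ and independent of the round, then $\mathbb E|C_u|\le\lambda q/h$.*
2. *If all calls of SERVE in the round are correct, then $|(S(w)\cap Z')\setminus C_u|\le\gamma$ for all $u\in P$ and $w\in N(u)$.*

*Proof.* For a node $u$ and a set $H$ of tokens, define $\mathrm{cl}(u,H)\subseteq H$ as follows. Start with $C=\emptyset$. While some $w\in N(u)$ has $|(S(w)\cap H)\setminus C|>2\beta$, take the first such $w$ in a fixed order and add $S(w)\cap H$ to $C$. The final set $C$ is $\mathrm{cl}(u,H)$. It has two properties:

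- (a) it is contained in the union of at most $|\mathrm{cl}(u,H)|/(2\beta)$ balls $S(w)$ with $w\in N(u)$;
- (b) $|(S(w)\cap H)\setminus\mathrm{cl}(u,H)|\le2\beta$ for all $w\in N(u)$.

Let $H_0$ be the set of tokens at the start of the round. For $i=1,\dots,\lambda$, write $U_i=(u_{i,1},\dots,u_{i,h})$ and define
$$H_{i,0}=H_{i-1},\qquad H_{i,j}=H_{i,j-1}\setminus\mathrm{cl}(u_{i,j},H_{i,j-1})\quad(1\le j\le h).$$
Let $J_i=H_{i-1}\setminus H_{i,h}$, and let $H_i$ be the set of tokens of $J_i$ that are still present after SERVE$(U_i)$. For $u\in P$, let $C_{u,i}$ be a smallest set among $\mathrm{cl}(u,H_{i,j-1})$ for $1\le j\le h$. Put $C_u=\bigcup_{i=1}^\lambda C_{u,i}$.

*Property 1.* The set $H_{i,j-1}$ is determined before $u_{i,j}$ is drawn. So both $u$ and $u_{i,j}$ are uniform in $P$ and independent of it. Therefore
$$\mathbb E|C_{u,i}|\le\frac1h\sum_{j=1}^h\mathbb E|\mathrm{cl}(u,H_{i,j-1})|=\frac1h\sum_{j=1}^h\mathbb E|\mathrm{cl}(u_{i,j},H_{i,j-1})|=\frac{\mathbb E|J_i|}{h}\le\frac qh.$$
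Summing over $i$ gives the claim.

*Property 2.* The set $J_i$ is the disjoint union of the sets $\mathrm{cl}(u_{i,j},H_{i,j-1})$. By (a), it lies in at most $|J_i|/(2\beta)$ balls of nodes of $N(U_i)$. A correct call leaves at most $\beta$ tokens in each of these balls. Hence $|H_i|\le|J_i|/2\le|H_{i-1}|/2$, and $H_\lambda=\emptyset$ by (2).

A token of $Z'\cap H_{i-1}$ belongs either to $H_{i,h}$ or to $H_i$. Since $Z'\subseteq H_0$ and $H_\lambda=\emptyset$, we get $Z'\subseteq\bigcup_iH_{i,h}$.

Now let $w\in N(u)$. Since $H_{i,h}\subseteq H_{i,j-1}$ for all $j$, property (b) gives $|(S(w)\cap H_{i,h})\setminus C_{u,i}|\le2\beta$. Summing over $i$ gives the bound $2\beta\lambda=\gamma$. □

**Lemma 6.** *Given the state at the start of a round, the expected size of the set returned by FILTER is at most $|P|/2$.*

*Proof.* First fix $u\in P$ and all random choices made before FILTER, and suppose that the calls of SERVE in this round were correct. We count the tuples of $F_u$ in two classes.

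The first class consists of the tuples with some coordinate in $C_u$. The members of $F_u$ have distinct $i$-th coordinates, all in $Y_i$. So this class has at most $\sum_i|C_u\cap Y_i|$ members.

Every other tuple belongs to $\prod_i\big((S(w)\cap Y_i)\setminus C_u\big)$ for some $w\in N(u)\cap W$. By Lemma 5 and the independence of the $Y_i$, each such product has expected size at most $(p\gamma)^t$. Thus
$$\mathbb E|F_u|\le tp\,|C_u|+|N(u)\cap W|\,(p\gamma)^t.$$

Now let $u$ be uniform in $P$ and average over the whole round. Lemma 5 gives $\mathbb E|C_u|\le\lambda q/h$, and Lemma 3 gives $\mathbb E|N(u)\cap W|\le n/h$. By (1),
$$n(p\gamma)^t=n\gamma^{t-1}\frac{Ka^t}{(a\rho)^t}\le K\rho.$$
By Markov's inequality, the probability that the calls are correct and $|F_u|\ge K$ is at most
$$\frac1K\Big(\frac{\lambda^2pq}{h}+\frac{K\rho}{h}\Big)\le\frac14.$$
By Lemma 4, some call is incorrect with probability at most $1/4$. So $u$ is kept with probability at most $1/2$. □

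**Lemma 7.** *Suppose that SERVE$(U_1)$ was correct, and that $u\in P$ is rich for the current tokens when FILTER is called. Then FILTER keeps $u$ with probability at least $1-2n2^{-\lambda}$.*

*Proof.* Fix nodes $w_j$ and blocks $I_j$ as in Definition 2. Each ball $S(w_j)$ still contains at least $\sigma>\beta$ tokens, so $w_j\notin N(U_1)$. That is, $w_j\in W$.

Say that a block is *hit* if it meets every $Y_i$. We have $p\sigma\ge\lambda/a$, and concavity gives $1-e^{-\lambda/a}\ge(1-e^{-\lambda})/a$. So a block is hit with probability at least
$$a^{-t}(1-e^{-\lambda})^t\ge a^{-t}/2.$$
The blocks are disjoint, so they are hit independently. The expected number of hit blocks is at least $Ba^{-t}/2\ge4\lambda^2K$. By the Chernoff bound, at least $2\lambda^2K\ge(t+1)K$ blocks are hit, except with probability $e^{-\lambda^2/2}\le e^{-\lambda}$. Fix samples $Y_i$ for which this holds.

If $K=1$, then $Y_i'=Y_i$. Some $w_j$ is lucky in the only trial, and $u$ is kept.

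Suppose that $K\ge2$. For each hit block $I_j$, fix a tuple in $\prod_i(I_j\cap Y_i)$. These tuples are pairwise apart, so a member of $F_u$ fails to be apart from at most $t$ of them. Consider a trial that starts with $|F_u|<K$. We can select $K$ of the fixed tuples that are apart from all members of $F_u$. Define two events.

- $\mathcal E_1$: for each $i$, the set $Y_i'$ contains no $i$-th coordinate of a member of $F_u$. This has probability at least $(1-1/K)^{(K-1)t}\ge3^{-t}$.
- $\mathcal E_2$: some selected tuple lies in $\prod_iY_i'$. This has probability $1-(1-K^{-t})^K\ge K^{1-t}/2$.

The two events depend on different coins, so they are independent. Under $\mathcal E_2$, the set $N(u)$ contains a lucky node. Under $\mathcal E_1$, every possible witness is apart from all members of $F_u$. Hence $F_u$ grows with probability at least $K/(2(3K)^t)$, whichever lucky node is chosen.

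Split the $Q$ trials into $K$ equal batches. A batch that starts with $|F_u|<K$ fails to enlarge $F_u$ with probability at most $e^{-\lambda}$. The total failure probability is at most $(K+1)e^{-\lambda}\le2n2^{-\lambda}$. □

**Theorem 1.** *For admissible parameters, $\text{Cover}_{\text{SIFT}}$ returns a tree of cost $O(\rho\log^9n)\,\omega^*$ with probability at least $1-1/n$.*

*Proof.* Consider a phase with $L\ge\omega^*$. We claim that the following three statements hold together with probability at least $1-n^{-2}$:

- every call of SERVE is correct;
- no node is discarded from $P$ while it is rich for the current tokens;
- $P$ is empty at the end.

Indeed, by Lemmas 4, 7 and 6, the failure probability is at most $\big(\lambda^2(\lambda+1)n+2\lambda n^2+n\big)2^{-\lambda}$. This is at most $n^{-2}$ for large enough $c$.

Assume that the three statements hold. If at least $q/4$ tokens remained, Lemma 2 would give a node that is rich for them. That node was rich throughout the phase, so it would still be in $P$, a contradiction. Hence the phase succeeds.

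It remains to bound the cost.

- There are at most $\lambda^2h$ hubs, each of cost at most $L$. They cost $O(\lambda^7\rho L)$ in total.
- There are at most $\lambda^3\lceil2p_0q\rceil\le3\lambda^4q/\beta$ relays, each of cost at most $D_1$. Since $B/\beta\le18\lambda^3$, they cost at most $96\lambda^4(B/\beta)\sigma L=O(\lambda^8\rho L)$.
- The paths to the tokens cost at most $qD_2=64\sigma L=O(\lambda\rho L)$.

Lemma 1 now applies with $\Gamma=O(\lambda^8\rho)$. □

## 3 A near-linear implementation

The sets $N(u)$ and $S(w)$ may have quadratic total size, so we never build them all. A *sweep* is one run of Dijkstra's algorithm from a set of sources, either forward in $G$ or backward along the arcs. In time $O(m+n\log n)$, it gives each node a nearest source and the corresponding distance. It also gives a shortest path forest. Any collection of paths of this forest can be bought in time $O(n)$, by climbing from each endpoint until a node already visited.

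**Lemma 8.** *$\text{Cover}_{\text{SIFT}}$ can be implemented with $O(Q\log^5n)$ sweeps and total time $\tilde O(Qm)$.*

*Proof.* **Serving hubs.** One forward sweep from $r$ gives the paths to the hubs. One from $U$ gives $N(U)$ and the paths to the relays. In each iteration of SERVE, a forward sweep from the relays finds the tokens to remove and their paths. A backward sweep from the terminals that carry a token of $Y$ finds the balls that meet $Y$. So a call uses $O(\lambda)$ sweeps.

**Filtering candidates.** In a trial, a backward sweep from each $Y_i'$ finds the lucky nodes and their witnesses. One more backward sweep, from the lucky nodes, gives each $u$ its nearest lucky node. This node lies in $N(u)$ if any lucky node does. We store each coordinate of $F_u$ in a search tree, so testing and inserting a witness takes polylogarithmic time. A call uses $O(Q\lambda)$ sweeps.

**Total.** A round uses $O(Q\lambda^2)$ sweeps, a phase has at most $\lambda$ rounds, and there are $O(\log^2k)$ phases over all guesses. By (2), both $q$ and $h$ are $\tilde O(n)$. So the remaining work is $\tilde O(m)$ per sweep. □

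**Theorem 2.** *Let $\kappa=\log k/\log n$. For integers $t$, let*
$$\rho_t=\big(n\,k^{t(t-1)}\big)^{1/(2t^2-t+1)},\qquad\rho=\min_{2\le t\le4\log n}\rho_t.$$
*There is a randomized algorithm for DST that runs in time $\tilde O(m)$ and has ratio $O(\rho\log^9n)$ with probability at least $1-1/n$. Moreover,*
$$\rho\le(nk^2)^{1/7}\le n^{3/7}\qquad\text{and}\qquad\rho\le k^{1/2-\kappa/32}.$$

*Proof.* The first bound on $\rho$ is the case $t=2$. For the second, $n=k^{1/\kappa}$ gives
$$\frac{\log\rho_t}{\log k}=\frac12-\frac{t+1-2/\kappa}{2(2t^2-t+1)}.$$
The value $t=\lfloor4/\kappa\rfloor$ lies between $4$ and $4\log n$. For this value, the numerator of the last fraction exceeds $2/\kappa$, and its denominator is at most $4t^2\le64/\kappa^2$. So the fraction is at least $\kappa/32$.

Now let $t$ attain the minimum, and set $K=1$ and $a=k/\rho^2$. Since $\rho\le\sqrt k$, we have $a\ge1$ and $\rho^2\le n$. The second inequality of (1) is an equality. The third reads $nk^{t(t-1)}\le\rho^{2t(t-1)+t+1}$, which is also an equality. So the parameters are admissible, and $Q=1$. Theorem 1 and Lemma 8 conclude. □

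## 4 Trading time for ratio

Larger values of $K$ give a gain in the exponent that does not depend on $\kappa$. Fix $\varepsilon\in(0,1]$ and
$$\alpha>\frac12-\frac{\varepsilon}{4+6\varepsilon}=\frac{1+\varepsilon}{2+3\varepsilon}.$$
Choose a constant $\theta$ with $\frac{1+\varepsilon}{2+3\varepsilon}<\theta<\min\{\alpha,\frac12\}$. Then $\theta>1/3$ and $\frac{1-2\theta}{3\theta-1}<\varepsilon$. So we can choose a constant $\eta$ with
$$\frac{1-2\theta}{3\theta-1}<\eta<\varepsilon.\tag{3}$$
In this section, hidden constants may depend on $\varepsilon$ and $\alpha$. We assume that $k$ exceeds a sufficiently large constant. Otherwise, shortest paths already give a constant ratio.

### 4.1 A phase for few terminals

The factor $\log^9n$ of Theorem 1 is too large when $k$ is polylogarithmic in $n$. In that case we can afford to store the balls, and to run a greedy algorithm from all candidates at once. For this subsection, we reset the parameters to
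$$q=k,\quad\sigma=\lceil k^\theta\rceil,\quad B=\lceil k^{1-2\theta}\rceil,\quad p=\frac1{B\sigma},\quad t=\Big\lceil\frac{\log(2n)}{\log(\sigma/(4B))}\Big\rceil.$$
For large $k$, we have $8B\sigma\le q$ and $\sigma\ge8B$. By (3), we also have $\log(8B)/\log(\sigma/(4B))\le\eta$. Hence $t=O(\log n)$ and $(8B)^t\le8B(2n)^\eta=O(kn^\eta)$.

**Algorithm 5** GROW

Compute all balls with $k$ backward sweeps. While $|Z|\ge q/4$, perform the following *extraction*.

1. Set $C_u\leftarrow\emptyset$ for each $u$ with $d(r,u)\le L$.
2. Perform trials until some $u$ has $|C_u|\ge B\sigma/2$. End the phase if $2k\lambda(8B)^t$ trials do not suffice. A trial is as follows.
   - Draw independent samples $Y_1,\dots,Y_t$ of $Z$ at rate $p$. Call a node *lucky* if its ball meets all of them.
   - By one backward sweep, each $u$ finds a lucky node $w\in N(u)$, if there is one. If $|(S(w)\cap Z)\setminus C_u|\ge B$, then $u$ records $w$ and adds $S(w)\cap Z$ to $C_u$.
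3. Take one $u$ with $|C_u|\ge B\sigma/2$. Buy shortest paths from $r$ to $u$, from $u$ to its recorded nodes, and to each token of $C_u$ from the nearest recorded node. Remove $C_u$ from $Z$.

**Lemma 9.** *GROW runs in time $\tilde O(k^4mn^\eta)$ and pays $O(k^\theta L)$. If $L\ge\omega^*$, it succeeds with probability at least $1-n^{-2}$.*

*Proof.* There are at most $k$ extractions. Each has $\tilde O(k^2n^\eta)$ trials, and a trial takes time $\tilde O(km)$. This gives the running time.

A node $u$ records at most $|C_u|/B$ nodes. So an extraction pays at most
$$L+|C_u|\Big(\frac{D_1}{B}+D_2\Big)\le|C_u|\,L\Big(\frac2{B\sigma}+\frac{96\sigma}{k}\Big).$$
At most $k$ tokens are removed in all. The total cost is therefore at most $(2k/(B\sigma)+96\sigma)L=O(k^\theta L)$.

Let $L\ge\omega^*$. At the start of an extraction, Lemma 2 gives a rich node $u$. Consider a trial that starts with $|C_u|<B\sigma/2$. Some block of $u$ contains a set $I$ of at least $\sigma/2$ tokens outside $C_u$. Let $\mathcal E$ be the event that every $Y_i$ misses $C_u$ and meets $I$.

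A sample misses $C_u$ with probability at least $1-p|C_u|\ge1/2$. Independently, it meets $I$ with probability at least $1-e^{-1/(2B)}\ge1/(4B)$. So $\Pr[\mathcal E]\ge(8B)^{-t}$.

Condition on $\mathcal E$. Then $N(u)$ contains a lucky node. The samples remain independent, they avoid $C_u$, and each other token lies in a given sample with probability at most $4Bp=4/\sigma$. So a node $w$ with $|(S(w)\cap Z)\setminus C_u|<B$ is lucky with probability at most $(4B/\sigma)^t\le1/(2n)$. With probability at least $1/2$, no such node is lucky, and then $C_u$ grows.

Thus each trial enlarges $C_u$ with probability at least $(8B)^{-t}/2$. Split the trials into $k$ batches of $2\lambda(8B)^t$. A batch runs to its end without enlarging $C_u$ with probability at most $e^{-\lambda}$, and $k$ enlargements suffice. Over all extractions, the failure probability is at most $k^2e^{-\lambda}\le n^{-2}$. □

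### 4.2 Any number of terminals

**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and $\alpha>\frac12-\frac{\varepsilon}{4+6\varepsilon}$. There is a randomized algorithm for DST that runs in time $O(mn^\varepsilon)$ and has ratio $O(k^\alpha)$ with probability at least $1-1/n$.*

*Proof.* If $k^{\alpha-\theta}<\log^9n$, run $\text{Cover}_{\text{GROW}}$. By Lemmas 1 and 9, its ratio is $O(k^\theta\log k)=O(k^\alpha)$. Since $k$ is polylogarithmic in $n$, its time is $\tilde O(mn^\eta)$.

Otherwise, run $\text{Cover}_{\text{SIFT}}$ with
$$\rho=k^\theta,\qquad a=1,\qquad K=\lceil k^{1-2\theta}\rceil,\qquad t=\Big\lfloor\frac{\log n}{\log(\rho/K)}\Big\rfloor.$$
For large $k$, we have $2\le\rho/K\le\sqrt n$, so $2\le t\le\log n$. The first two inequalities of (1) are immediate. The third follows from $n<(\rho/K)^{t+1}\le\rho^{t+1}/K^{t-1}$. By Theorem 1, the ratio is $O(k^\theta\log^9n)=O(k^\alpha)$.

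By (3), for large $k$,
$$(3K)^t\le n^{\log(3K)/\log(\rho/K)}\le n^\eta.$$
So Lemma 8 again gives the time $\tilde O(mn^\eta)$. In both cases the time is $O(mn^\varepsilon)$, because $\eta<\varepsilon$. □

## 5 Conclusion and perspectives

With randomization, polylogarithmically many shortest path computations approximate DST within $\tilde O(n^{3/7})$. Time $O(mn^\varepsilon)$, for any fixed $\varepsilon>0$, gives an exponent of $k$ below $1/2$.

These results are asymptotic. We have not optimized the logarithmic factors or run experiments, and we make no claim that the algorithms compete with $\text{Greedy}_{\text{FLAC}}$ on instances of practical size.

We see no reason for the exponent $3/7$ to be optimal. Theorem 3 also leaves room for improvement: its exponent tends to $2/5$ as $\varepsilon$ tends to $1$, whereas trees of height three allow $1/3$. Finally, both the choice of hubs and the pruning test rely on sampling, and we do not know whether deterministic algorithms can achieve the same bounds.
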